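# WHAT A MONOTONE FAILURE RATE IS WORTH IN ESTIMATING THE DISTRIBUTION FUNCTION

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Suppose that the probability $F(t)$ of failure by age $t$ is to be estimated from $n$ lifetimes, and that $F$ is known to have increasing failure rate (IFR). The empirical distribution function $F_n$ ignores this knowledge, and Marshall and Proschan [16] study in its place the maximum likelihood estimator $\hat F_n$ of Grenander [6]. They prove consistency, and show that the restricted estimate of the failure rate improves on the raw one. They do not compare the two estimators of $F$ itself. In this paper we make that comparison, in mean square error at a given age, and find how many observations the IFR assumption is worth. All underlying distributions are assumed continuous.

Earlier work suggests that it is worth little. The estimator $F_n$ remains asymptotically minimax under such restrictions [12], [18]. Under strict curvature, restricted estimators agree with it to order $n^{-1/2}$ [12], [22]. For monotone densities and regressions the difference is of order $n^{-2/3}$, with a known limit law [3], [13], [23]. These results do not say which estimator is better, since that depends on a correlation which tends to zero. Improvements on $F_n$ are known under smoothness assumptions [5], [20], [21], but a monotone failure rate may jump anywhere.

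Our results are as follows.

(i) With each IFR distribution and age we associate a number $L$ of observations. An explicit correction $F_n^*$ of $F_n$ lowers the mean square error by at least $(c_1[1-F(t)]L-C)/n^2$, for every $n$, with absolute positive constants $c_1,C$ (Section 5). It therefore saves at least a multiple of $n^{2/3}$ observations at almost every age in the support, and a fixed fraction of the sample where the failure rate is locally constant.

(ii) No estimator lowers the error by more than $51L/n^2$ throughout a specified small neighborhood of $F$. Thus the order in (i) is locally optimal when $F(t)$ is bounded away from one. The term $C$ cannot be dropped, because $F_n(t)$ is admissible in the IFR class (Section 6).

(iii) For smooth, strictly increasing failure rates we find the leading term of the difference between the risks of $\hat F_n(t)$ and $F_n(t)$. For every Weibull distribution with shape parameter greater than one, maximum likelihood wastes a multiple of $n^{2/3}$ observations below a certain quantile and saves such a multiple above it (Section 7).

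Sections 8 and 9 treat decreasing failure rates and decreasing densities with known origin. Marshall [15] showed that the concave majorant of $F_n$ is never farther than $F_n$ from a concave $F$ in supremum norm. We find that its mean square error is nevertheless larger, for large $n$, at every interior point where the density has a negative derivative.

The results rest on two facts about Brownian motion with convex drift, proved in Section 4. The mean square distance to the convex minorant is at most $3$ times a certain covariance, and for parabolic drift it is exactly $5/2$ times that covariance.

**2. The local sample size, and formulation of the problem.** Let $F$ be IFR with density $f$. Put $S=1-F$, and take the failure rate $r=f/S$ right continuous. Fix $t$ with $0<p=F(t)<1$, and put $q=1-p$. Let $X_1<\cdots<X_n$ be the ordered sample and $N(x)=nF_n(x)$.

For an estimator $U$ of $p$, write $G=nU-N(t)$ and define its *saving* by

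$$\Delta(U)=npq-n^2E(U-p)^2=-2\operatorname{Cov}(N(t),G)-EG^2. \tag{2.1}$$

The sample proportion needs at least $n+\Delta/(pq)$ observations to match $U$. Thus $\Delta/(pq)$ measures deficiency in the sense of [10].

Measure age on the scale $z=z(x)=n[F(x)-p]$, and let $h(z)=\log[r(x)/r(t)]$. Set $h=-\infty$ for $z\le-np$ and $h=\infty$ for $z\ge nq$. Define

$$L=\inf\{\ell\ge1:\ h(\ell)-h(-\ell)\ge\ell^{-1/2}\}. \tag{2.2}$$

This is the number of observations near $t$ over which $r$ cannot be told from a constant. Similar scales govern the estimation of a monotone function at a point [1]. By monotonicity, $h(\ell)-h(-\ell)\ge L^{-1/2}$ for $\ell>L$. If $L>1$, the reverse inequality holds for $\ell<L$, and $L\le\min(np,nq)$.

For fixed $F$ and $t$, the number $L$ is bounded if $r$ jumps at $t$, and is of order $n$ if $r$ is constant near $t$. It is at least of order $n^{2/3}$ if $r'(t)$ exists finitely, and exactly of that order if $r'(t)>0$. In the last case we write

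$$\sigma(t)=[2r(t)f(t)/r'(t)]^{1/3}. \tag{2.3}$$

We call $F$ *regular up to $t$* if, on the interior of the support up to some point beyond $t$, $r$ is continuously differentiable and $r'/(rf)$ is bounded away from zero. This condition is needed only in Theorem 6.3 and Section 7.

**3. Derivation of the estimator.** Let $Y(x)$ be the number of observations exceeding $x$, and let $T(u,v)=\int_u^vY(x)\,dx$ be the total time on test. Let $\hat r$ be the maximum likelihood estimator of $r$, and for $x\le X_n$ put $\hat N(x)=\int_{-\infty}^x\hat rY$. Formula (3.6) of [16] says that $\hat N$, as a function of time on test, is the greatest convex minorant of $N(x-)$.

Define the *residual* $D(x)=N(x)-\hat N(x)$ for $x<X_n$, and $D(x)=0$ for $x\ge X_n$. It is the excess of observed over fitted failures, and is nonnegative. Our estimator is given by

$$1-F_n^*(x)=[1-F_n(x)]\Big[1+\frac{D(x)}{3n}\Big]. \tag{3.1}$$

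Since $D$ decreases between observations and rises by one at each observation before $X_n$, it is easily checked that $F_n^*$ is a distribution function. It is not itself IFR.

We need two formulas for $D=D(t)$. For $u\le t<v$ with $T(u,v)>0$, let $N_-$ and $N_+$ count the observations in $[u,t]$ and $(t,v)$. Put

$$m=N_-+N_+,\qquad a=T(u,t)/T(u,v),\qquad k=1_{[u,t]}-a1_{[u,v)},\qquad \psi(u,v)=N_--am.$$

Then $\psi$ is the height of $N(t)$ above a chord, so that

$$D=\sup_{u,v}\psi(u,v). \tag{3.2}$$

If $X_1\le t<X_n$, the supremum is attained at the maximal interval $[u,v)$ containing $t$ on which $\hat r$ is constant. We call this interval the *block*. On it, $\hat r=m/T(u,v)$.

Next, let two samples differ by one observation $x$, with $T(u,v)>0$ in both. The observation adds times $\tau_-$ and $\tau$ to $T(u,t)$ and $T(u,v)$. It changes $a$ by $(\tau_--a\tau)/T(u,v)$, where $a$ is taken from either sample and $T$ from the other. Hence adding $x$ changes $\psi(u,v)$ by

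$$k(x)-\bar r\int_{-\infty}^xk(y)\,dy, \tag{3.3}$$

where $k$ is computed from either sample and $\bar r=m/T(u,v)$ from the other.

**4. The residual in the Gaussian case.** Let $\kappa$ be an increasing, nonconstant function from the line to $[-\infty,\infty]$, finite near $0$. Let $I$ be the interior of the set where it is finite. With $W$ a two-sided standard Brownian motion, put

$$V(s)=W(s)+\int_0^s\kappa,\qquad s\in I.$$

For $\kappa(-\infty)<c<\kappa(\infty)$, let $-d_-(c)$ and $-d_+(c)$ be the infima of $V(s)-cs$ over $s\le0$ and $s\ge0$. They are attained in $I\setminus\{0\}$. Indeed, the drift grows at least linearly at an infinite end of $I$. At $0$, or at a finite end, the local oscillation of $W$ produces nearby values below the limiting one.

Both $d_-$ and $d_+$ are convex. The first is strictly decreasing, the second is strictly increasing, and each tends to infinity at one end of the range of $c$. So they agree at a unique point $\hat c$. Call their common value $\zeta$.

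The minimizers $-\alpha$ and $\beta$ at $\hat c$ are almost surely unique. For given the left half of the path, uniqueness on the left fails at only countably many $c$, while $d_+(c)$ is independent of that half and has no atoms. The same holds on the right.

Thus $(-\alpha,\beta)$ is the face of the convex minorant of $V$ containing $0$, and $\zeta$ is the height of $V(0)$ above it. Put

$$\omega=\alpha\beta/(\alpha+\beta).$$

Lemma 5.3 will identify $E\omega$ as a limiting covariance.

THEOREM 4.1. *For every such $\kappa$, $E\zeta^2\le3E\omega$. Equality holds if $I$ is bounded and $\kappa$ is constant on $I$.*

PROOF. First restrict $V$ to a compact interval $J\subset I$ with $0$ in its interior, and subtract its initial value. Without drift, given the convex minorant, the differences between path and minorant on the faces are independent Brownian excursions [7], [19]. The excursion $\epsilon$ on $(-\alpha,\beta)$ satisfies $E\epsilon(0)^2=3\omega$. This gives the case of equality.

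With drift, the Cameron–Martin density is proportional to $\exp(\int_J\kappa\,dV)$. Integration by parts shows that, given the minorant, the law of $\epsilon$ is reweighted by $\exp(-\int\epsilon\,d\kappa)$. Given $\epsilon(0)=x$, the two halves of an excursion are three-dimensional Bessel bridges from $x$ to $0$. These increase stochastically with $x$, as one sees by letting two bridges coalesce when they meet.

Since $d\kappa\ge0$, the conditional mean of the weight decreases in $x$. Reweighting therefore lowers the mean of $\epsilon(0)^2$, and $E(\zeta_J^2\mid\omega_J)\le3\omega_J$. For $b>0$ it follows that

$$E[\zeta_J^2\min(1,b/\omega_J)]\le3E\min(\omega_J,b).$$

As $J$ increases to $I$, the pair $(\zeta_J,\omega_J)$ is eventually $(\zeta,\omega)$. Apply Fatou's lemma, and then let $b\to\infty$.||

Let $\mu_1$ and $\mu_2$ be the first two moments of $\zeta$ when $V(s)=W(s)+s^2$.

THEOREM 4.2. *If $V(s)=W(s)+s^2$ on the whole line, then $E\zeta^2=\frac52E\omega$. Moreover $\frac35\mu_2\le\mu_1^2\le\mu_2$.*

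PROOF. By scaling, the first assertion is equivalent to $E\zeta^2=5E\omega$ for the process $\sqrt2W(s)+s^2$. We use the following result of Groeneboom ([8], Section 3, rescaled; see also [2]). The depth $x$ and location $\beta$ of the minimum of $\sqrt2W(s)+s^2+2ys$ over $s\ge0$ have joint density

$$\exp(y^3/3-xy)\,j_x(\beta)\,g(y+\beta).$$

Here $j$ and $g$ are nonnegative and continuous, and for imaginary $\xi$,

$$\int_0^\infty e^{-\xi s}j_x(s)\,ds=R_x(\xi)\equiv\frac{\operatorname{Ai}(\xi+x)}{\operatorname{Ai}(\xi)},\qquad \int_{-\infty}^\infty e^{\xi s}g(s)\,ds=\frac1{\operatorname{Ai}(\xi)}.$$

Take $c=-2y$. The left half of the path is independent of the right, and obeys the same formula with $-y$ for $y$. The map $y\mapsto d_--d_+$ is an increasing, locally Lipschitz bijection with derivative $2(\alpha+\beta)$. Change variables and take expectations. For almost every $d$, at the solution of $d_--d_+=d$, the vector $(y,d_+,\alpha,\beta)$ has density

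$$2(\alpha+\beta)e^{yd}j_{x+d}(\alpha)j_x(\beta)g(\alpha-y)g(\beta+y).$$

Let $d\to0$ through such values. By uniqueness of the minimizers and Fatou's lemma, the law of $(\zeta,\alpha,\beta)$ dominates the measure with density

$$2(\alpha+\beta)\,j_x(\alpha)\,j_x(\beta)\,(g*g)(\alpha+\beta). \tag{4.1}$$

We shall see that (4.1) has mass one, so that it is the law. (The resulting law of $\alpha+\beta$ corresponds to the shock distribution found in [4].)

Write $\langle P\rangle=(2\pi i)^{-1}\int_{-i\infty}^{i\infty}P(\xi)\operatorname{Ai}(\xi)^{-2}d\xi$. Then $(g*g)(\ell)=\langle e^{-\xi\ell}\rangle$. Also $\langle1\rangle=1$, since $\pi\operatorname{Bi}/\operatorname{Ai}$ is a primitive of $\operatorname{Ai}^{-2}$ and tends to $\pm\pi i$ at the ends of the path. Put

$$M_l=\int_0^\infty x^lR_x^2\,dx,\qquad P_0=\int_0^\infty(\partial_\xi R_x)^2dx.$$

Under (4.1), the integrals of $1$, $\zeta^2$ and $\omega$ are respectively

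$$-2\langle M_0'\rangle,\qquad-2\langle M_2'\rangle,\qquad2\langle P_0\rangle. \tag{4.2}$$

Fubini's theorem applies because $R_x$ and $\partial_\xi R_x$ are largest in modulus at $\xi=0$, and $\operatorname{Ai}^{-2}$ decreases faster than exponentially on the imaginary axis.

Let $\phi=\operatorname{Ai}'/\operatorname{Ai}$, so that $\phi'=\xi-\phi^2$. Multiplying by $\operatorname{Ai}^2$ and differentiating, one verifies that

$$M_0=\phi^2-\xi,\qquad M_1=\tfrac13(2\xi^2-2\xi\phi^2-\phi),\qquad M_2=\tfrac1{15}(8\xi^2\phi^2-8\xi^3+4\xi\phi+3),$$

and that $\int_0^\infty\operatorname{Ai}'(\xi+x)^2dx=\frac13(\xi^2-\xi\phi^2-2\phi)\operatorname{Ai}(\xi)^2$. Expanding the square in $P_0$ now gives

$$P_0=\phi^4-\tfrac43\xi\phi^2+\tfrac13(\xi^2+\phi).$$

We reduce the integrals by parts, as Janson [11] does for the location of the maximum. The rule is $\langle P'\rangle=2\langle\phi P\rangle$. Put $\chi=\langle\xi^2\rangle$, and take $P=1,\ \xi,\ \phi^2,\ \xi\phi,\ \phi^3,\ \xi^3,\ \xi^2\phi^2$ in turn. This gives

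$$\langle\phi\rangle=0,\qquad\langle\xi\phi\rangle=\tfrac12,\qquad\langle\phi^3\rangle=\tfrac14,$$

$$\langle\xi\phi^2\rangle=\tfrac13\chi,\qquad\langle\phi^4\rangle=\tfrac15\chi,\qquad\langle\xi^3\phi\rangle=\tfrac32\chi,\qquad\langle\xi^2\phi^3\rangle=\tfrac{11}{12}\chi.$$

The three quantities (4.2) are therefore $1$, $8\chi/9$ and $8\chi/45$. This proves the first assertion.

For the second, $\zeta$ is the supremum over $\alpha,\beta>0$ of $-[\beta V(-\alpha)+\alpha V(\beta)]/(\alpha+\beta)$, a Gaussian variable of variance $\alpha\beta/(\alpha+\beta)$. The gradient of $\zeta$ thus has squared norm $\omega$. The Gaussian Poincaré inequality gives $\mu_2-\mu_1^2\le E\omega=\frac25\mu_2$.||

**5. Comparison between $F_n$ and $F_n^*$.** In the first two lemmas the sample may have $n$ or $n-1$ members, $z$ and $L$ being always those for $n$. Choose the unit of time so that $r(t)=1$. The letter $C$ denotes constants, absolute in this section, which may change from line to line.

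The quantities of Section 3 now refer to the block, and we put

$$A=-z(u),\qquad B=z(v),\qquad w=ma(1-a).$$

If there is no block, take $A=B=w=0$ and $k=0$. With $z=z(x)$, let

$$\nu(z)=N(x)-N(t),\qquad Q(z)=\int_t^xYr=\int_0^z\frac{Y}{nS}\,dz'.$$

The signed time on test from $t$ to $x$ is then $\int_0^ze^{-h}dQ$. Finally, put

$$\Xi=1+\sup_z\frac{|\nu(z)-z|+|Q(z)-z|}{L^{-1/4}(L+|z|)^{3/4}}+\sup_{x:\,Y(x)>0}\frac{nS(x)}{Y(x)}.$$

LEMMA 5.1. *Each moment of $\Xi$ is bounded uniformly in $n$, $F$ and $t$. Moreover*

$$D\le C\Xi^4L^{1/2},\qquad w+(1-a)A+aB\le C\Xi^4L.$$

PROOF. Fix $j\ge2$ and $\ell\ge1$. The supremum of $|\nu(z)-z|$ over $|z|\le\ell$ has $j$th norm at most $C_j\ell^{1/2}$. To see this, condition on the binomial count in that interval and use the Dvoretzky–Kiefer–Wolfowitz inequality.

With $y=nS=nq-z$, Rosenthal's inequality gives $\|Y/y-1\|_j\le C_j(y^{-1/2}+y^{-1+1/j})$. Integrating, we get the bound $C_j\ell^{1/2}$ for $Q(z)-z$ as well. Summing over $\ell=2^iL$ bounds the first supremum in $\Xi$.

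The second supremum exceeds a large number $b$ only if, for some $i\ge1$, at most $i$ observations have $nS\le bi$. This has probability at most $\sum_i\exp(-bi/C)$.

Now put $\ell_0=C_0\Xi^4L$ with $C_0$ large. For $|z|\ge\ell_0$, both $\nu(z)/z$ and $Q(z)/z$ are within $2C_0^{-1/4}L^{-1/2}$ of one. Write $Q_-=-Q(-A)$ and $Q_+=Q(B)$.

Suppose that $A,B>\ell_0$. Since $|Q(\pm2L)|\le5\Xi L$, at least half of each of $Q_-,Q_+$ comes from $|z|\ge2L$. Hence

$$T(u,t)\ge\tfrac12Q_-(1+e^{-h(-2L)}),\qquad T(t,v)\le\tfrac12Q_+(1+e^{-h(2L)}).$$

One of $h(2L)$ and $-h(-2L)$ is at least $\frac12L^{-1/2}$. Also $D\ge0$ means that $N_-/T(u,t)\ge N_+/T(t,v)$. It follows that

$$N_-/Q_-\ge(1+\tfrac16L^{-1/2})\,N_+/Q_+,$$

which is impossible for large $C_0$. Thus $\min(A,B)\le\ell_0$.

In all cases $T(u,t)\ge Q_-$ and $T(t,v)\le Q_+$, so $a\ge Q_-/(Q_-+Q_+)$. Therefore

$$D\le\frac{Q_+|N_--Q_-|+Q_-|N_+-Q_+|}{Q_-+Q_+}.$$

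If $A\le\ell_0$, then $|N_--Q_-|\le C\ell_0L^{-1/2}$. If $A>\ell_0$, then $Q_+\le2\ell_0$ and $|N_--Q_-|\le CQ_-L^{-1/2}$. The other term is treated alike, and so $D\le C\ell_0L^{-1/2}$.

Next, $w\le\min(N_--D,\,N_++D)\le2\ell_0+D$. The remaining bound follows from $A\le\ell_0+2N_-$, $B\le\ell_0+2N_+$ and

$$(1-a)N_-=w+(1-a)D,\qquad aN_+=w-aD.\quad|| \tag{5.1}$$

LEMMA 5.2. *Let $n$, $F$ and $t$ vary so that $L\to\infty$. There are a subsequence and a function $\kappa$ as in Section 4, the same for both sample sizes, along which*

$$(D/L^{1/2},\ A/L,\ B/L,\ w/L)\to(\zeta,\alpha,\beta,\omega)$$

*in distribution. Along it, $N_-/A\to1$, $N_+/B\to1$, $Y(v)\to\infty$ and $\sup_{x\le v}|Y(x)/[nS(x)]-1|\to0$ in probability.*

PROOF. By Helly's theorem we may assume that $h_n(s)=L^{1/2}h(Ls)$ converges to an increasing $\kappa$ at its continuity points. We may also assume that $np/L$ and $nq/L$ converge in $[1,\infty]$. By the remarks after (2.2), $\kappa$ is finite on $(-1,1)$ and nonconstant. A block exists with probability tending to one, since $np,nq\ge L$.

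Put $Q_n(s)=Q(Ls)/L$ and $W_n(s)=L^{-1/2}(\nu-Q)(Ls)$. By Lemma 5.1, $Q_n(s)\to s$ locally uniformly in probability. The increments of $W_n$ from any starting point form a martingale, with jumps $L^{-1/2}$ and predictable variation given by $Q_n$. The martingale central limit theorem gives $W_n\to W$. By Skorokhod representation, assume that this convergence is almost sure and locally uniform, and that $\Xi$ stays bounded.

Consider the process

$$V_n^c(s)=W_n(s)+\int_0^sL^{1/2}\big[1-\exp\{L^{-1/2}(c-h_n)\}\big]\,dQ_n.$$

It is the rescaled excess of the failures over $\exp(cL^{-1/2})$ times the time on test. At $\hat c_n=L^{1/2}\log\hat r(t)$, its infima on the two half-lines both equal $-D/L^{1/2}$. They are attained as left limits at $-A/L$ and $B/L$.

If $c_n\to c\in(\kappa(-\infty),\kappa(\infty))$, then $V_n^{c_n}(s)\to V(s)-cs$ uniformly on compact subsets of $I$. We check that the rest of the right half-line does not contribute to the infimum; the left is similar. The integrand increases in $s$, and $|W_n(s)|\le\Xi(1+|s|)^{3/4}$.

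If $I$ is unbounded on the right, the integrand exceeds a positive constant beyond some fixed point, so large $s$ do not contribute. If $I$ ends at $s_0$, the integrand is bounded below for $s\ge0$ and tends to infinity beyond $s_0$. So as $s_1\uparrow s_0$, the lower limit of the infimum over $s\ge s_1$ becomes at least $V(s_0-)-cs_0$, which exceeds $-d_+(c)$.

Thus the two infima converge to $-d_\pm(c)$, and their locations converge when the limiting minimizers are unique. The infima are monotone in $c$ in opposite directions, so $\hat c_n\to\hat c$. This proves the convergence of $D$, $A$ and $B$. That of $N_\pm$ follows from the bound by $\Xi$, and that of $w$ from $a=(N_--D)/m$.

Since $\beta<\sup I\le\lim nq/L$, we have $nS(v)\to\infty$. The last assertions follow from Doob's inequality for the martingale $Y/(nS)$, whose variance is at most $1/(nS)$.||

The Schwarz inequality bounds $\operatorname{Cov}(N(t),D)$ only by a multiple of $(nL)^{1/2}$. The next lemma finds its true size. It plays the part that Stein's identity plays in Gaussian isotonic regression [17].

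LEMMA 5.3. (a) *For every $s$, $|\operatorname{Cov}(N(s),D)|\le CL$.*

(b) *Along a subsequence as in Lemma 5.2 with $L/(nq)\to\varepsilon$, every limit point of $L^{-1}\operatorname{Cov}(N(t),D)$ lies between $E[\omega/(1+\varepsilon\alpha)]$ and $E\omega$.*

(c) *If $F$ and $t<s$ are fixed, $F(s)<1$, $L\to\infty$ and $L=o(n)$, then $\operatorname{Cov}(N(s),D)=o(L)$.*

PROOF. Let $X'$ be one of the unordered observations, and let $\delta$ be the change in $D$ on adding it to the others. Put $\Gamma(s)=nE[\delta;\,X'>s]$. The residual of the others is independent of $X'$, so

$$\operatorname{Cov}(N(s),D)=S(s)\Gamma(-\infty)-\Gamma(s). \tag{5.2}$$

By (3.2), $\delta$ is at least the change in $\psi$ at the block of the smaller sample, and at most the change at the block of the larger. By (3.3), therefore, $\Gamma(s)$ lies between the expectations of two variables of the form

$$\int_{(s,\infty)}\Big[k(x)-\bar r_x\int_{-\infty}^xk\Big]\,\mu(dx). \tag{5.3}$$

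In the lower bound the sample has $n-1$ members, $\mu=n\,dF$, and $\bar r_x$ is computed after adding $x$. In the upper bound it has $n$ members, $\mu=dN$, and $\bar r_x$ is computed after deleting $x$. Where there is no block, the choice $k=0$ is valid because residuals are nonnegative.

We make one exception in the upper bound. At most one observation supplies more than half of $T(u,v)$. We replace its term by $D$, which also bounds $\delta$.

In all other terms $\bar r_x\le2\hat r(t)$. Furthermore $\hat r(t)\int|k|Y=2w$, and $nS\le\Xi Y$ on the block. By (5.1) and Lemma 5.1, both versions of (5.3) are at most $C\Xi^5L$ in absolute value. This proves (a), and gives uniform integrability after division by $L$.

Along the subsequence, one observation changes $m$ by at most one, and changes $T(u,v)$ by at most the fraction $1/Y(v)$. So the exception disappears, and $\bar r_x/\hat r(t)\to1$ uniformly in $x$, in probability. By Lemma 5.2, for the three values of $s$ considered below, either version of (5.3) equals

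$$\int_{(s,\infty)}k\,dN-\hat r(t)\int k(y)\,Y(\max(y,s))\,dy+o_P(L). \tag{5.4}$$

For $s=-\infty$, the two integrals are $D$ and $0$. Hence $\Gamma(-\infty)=o(L)$.

For $s=t$, (5.1) shows that (5.4) is $-w\gamma+o_P(L)$, where $\gamma=(t-u)Y(t)/T(u,t)$. Here

$$1\ge\gamma\ge Y(t)/Y(u)=nq/(nq+A)+o_P(1).$$

With (5.2), this proves (b).

In case (c), $v<s$ with probability tending to one. Then (5.4) is

$$-wY(s)\Big[\frac{t-u}{T(u,t)}-\frac{v-t}{T(t,v)}\Big]+o_P(L).$$

Both fractions are $[1+o_P(1)]/Y(t)$, so $\Gamma(s)=o(L)$.||

THEOREM 5.4. *There are absolute constants $c_1,C>0$ such that, for every $n$, every continuous IFR distribution $F$ and every $t$ with $0<F(t)<1$,*

$$\Delta(F_n^*(t))\ge c_1qL-C.$$

PROOF. Here $G=-Y(t)D/(3n)$ and $Y(t)=nq-[N(t)-np]$. By (2.1),

$$\Delta=\frac{2q}3\operatorname{Cov}(N(t),D)-\frac2{3n}E\{[N(t)-np]^2D\}-\frac1{9n^2}E[Y(t)^2D^2]. \tag{5.5}$$

The middle term is $O((q+n^{-1})L^{1/2})$. By Lemmas 5.1 and 5.3(a), $|\Delta|\le C(qL+1)$.

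If the theorem were false, there would be a sequence of triples $(n,F,t)$ with $\Delta<qL/i-i$ at the $i$th. The bound just obtained forces $qL\to\infty$. Pass to a subsequence as in Lemma 5.2, with $q\to q_0$ and $L/(nq)\to\varepsilon\le1$.

Put $\gamma_0=1/(1+\varepsilon\alpha)$. Then $\gamma_0>0$, and $\gamma_0\ge q_0$ because $A\le np$. By (5.5), the three lemmas and Theorem 4.1,

$$\liminf\frac{\Delta}{qL}\ge\frac23E(\omega\gamma_0)-\frac{q_0}9E\zeta^2\ge\frac23E(\omega\gamma_0)-\frac{q_0}3E\omega\ge\frac13E(\omega\gamma_0)>0.$$

This is a contradiction.||

If $F$ and $t$ are fixed and $0<r'(t)<\infty$, the limit $\kappa$ is linear. Brownian scaling, the lemmas and Theorem 4.2 then give

$$ED\sim\mu_1\sigma n^{1/3},\qquad ED^2\sim\mu_2\sigma^2n^{2/3},\qquad\operatorname{Cov}(N(t),D)\sim\tfrac25\mu_2\sigma^2n^{2/3}, \tag{5.6}$$

with $\sigma=\sigma(t)$. Together with the orders of $L$ noted in Section 2, this yields

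COROLLARY 5.5. *Fix a continuous IFR distribution and $t$ with $0<F(t)<1$, and let $\Delta=\Delta(F_n^*(t))$.*

(i) *If $r$ is differentiable at $t$, as it is for almost every such $t$, then $\liminf n^{-2/3}\Delta>0$.*

(ii) *If moreover $r'(t)>0$, then $n^{-2/3}\Delta\to(\frac4{15}q-\frac19q^2)\mu_2\sigma(t)^2$.*

(iii) *If $r$ is constant near $t$, then $\liminf n^{-1}\Delta>0$.*

**6. Bounds on the saving.** We use the differential inequality method of Hodges and Lehmann [9], with the weight function familiar from second order minimax theory [14]. Truncating an estimator to $[0,1]$ does not reduce its saving, so in Theorems 6.1 and 6.3 we may assume this done.

Let $\mathfrak N$ be the set of IFR distributions with a density $f_1$ satisfying

$$\exp(-L^{-1/2})f\le f_1\le\exp(L^{-1/2})f.$$

Their log failure rates are within $2L^{-1/2}$ of that of $F$, and their probabilities are within a factor $e$ of those of $F$. By (2.2), each has local sample size at least $L/25$. So $F_n^*$ saves at least $c_1qL/(25e)-C$ throughout $\mathfrak N$.

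THEOREM 6.1. *For every $n$, every continuous IFR $F$, every $t$ with $0<F(t)<1$ and every estimator $U$, there is a member of $\mathfrak N$ at which $\Delta(U)\le51L$.*

PROOF. If $\min(np,nq)\le2L$, then $\Delta\le npq\le2L$ at $F$ itself. Otherwise put

$$g_0(x)=1-\min\{1,\ L^{1/2}[h(z(x))-h(-2L)]^+\}.$$

This function is decreasing, and equals $1_{\{x\le t\}}$ when $|z(x)|\ge2L$. For $0\le\theta\le L^{-1/2}$, let $F_\theta$ have density proportional to $fe^{\theta g_0}$. Its failure rate is

$$r(x)e^{\theta g_0(x)}\big/E_F[e^{\theta g_0(X)}\mid X>x].$$

The numerator is increasing by the choice of $g_0$, and the denominator is decreasing. Hence $F_\theta\in\mathfrak N$.

Put $b(\theta)=E_\theta G$ and $Z=N(t)-\sum g_0(X_i)$. Then $\operatorname{Cov}_\theta(\sum g_0(X_i),G)=b'(\theta)$ and $\operatorname{Var}_\theta Z\le4eL$. By (2.1),

$$\Delta=-2b'-b^2-2\operatorname{Cov}(Z,G)-\operatorname{Var}G\le-2b'-b^2+4eL.$$

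Average with respect to the density $\varpi(\theta)$ proportional to $\sin^2(\pi L^{1/2}\theta)$. Integration by parts gives

$$\int(-2b'-b^2)\varpi=\int(2b\varpi'-b^2\varpi)\le\int(\varpi')^2/\varpi=4\pi^2L.$$

Finally, $4\pi^2+4e<51$.||

This bound concerns the least saving over $\mathfrak N$, and does not exclude a larger saving at particular distributions. The next theorem shows that no saving is entirely free.

THEOREM 6.2. *Fix $n$ and $t$. If $E[U-F(t)]^2\le F(t)[1-F(t)]/n$ for every continuous IFR $F$, then $U=F_n(t)$ almost everywhere.*

PROOF. Let $F_{(p)}$ have density $pe^{x-t}$ for $x\le t$ and $(1-p)\lambda e^{-\lambda(x-t)}$ for $x>t$. It is IFR for $0\le p\le\lambda/(1+\lambda)$ and for $p=1$.

The function $b(p)=E_pG$ is a polynomial of degree at most $n$. The hypothesis gives $b(0)=b(1)=0$. By (2.1) it also gives

$$2p(1-p)b'(p)\le-E_pG^2,\qquad0<p\le\lambda/(1+\lambda).$$

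Choose $\lambda$ so large that this interval contains all nodes of the $n$-point Gauss quadrature rule on $[0,1]$. The rule has positive weights and is exact for $b'$, whose integral is zero. So $b'$ vanishes at each node, and $E_pG^2=0$ there. Since $F_{(p)}$ has an everywhere positive density, $G=0$ almost everywhere.||

The saving in Theorem 5.4 is owed to the IFR assumption, in the following sense.

THEOREM 6.3. *Fix $t$, and suppose that estimators $U_n$ satisfy the inequality of Theorem 5.4 at $t$, with some positive constants. Then for some $c_2>0$ and all large $n$, there is a continuous distribution at which $\Delta(U_n)\le-c_2n^{2/3}$.*

PROOF. Take $F$ regular up to $t$. For real $\theta$, let $F_\theta$ have density proportional to $f(x)\exp(\theta1_{\{x\le t\}})$. With $b(\theta)=E_\theta G$ we have $\Delta\le-2b'-b^2$.

Suppose that $\Delta\ge-K$ for all $\theta$, where $K\ge0$. Then $2b'\le K-b^2$ on the whole line. Since $b$ is bounded, this forces $|b|\le K^{1/2}$. So the integral of $\Delta$ over any interval is at most $4K^{1/2}$.

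For $\theta\le0$, the failure rate of $F_\theta$ is $r/[1+(e^{-\theta}-1)q/S]$ to the left of $t$, and $r$ to the right. By regularity it is increasing when $|\theta|$ is small. Hence $F_\theta\in\mathfrak N$ for $-L^{-1/2}\le\theta\le0$ and large $n$. The integral of $\Delta$ over this interval is at least a positive multiple of $L^{1/2}$. Thus $K$ is at least a positive multiple of $L$, which is of order $n^{2/3}$.||

**7. Comparison between $F_n$ and $\hat F_n$.** The estimator $\hat F_n(t)=1-\exp(-\int_{-\infty}^t\hat r)$ subtracts the whole residual at $t$. It also adds a weighted sum of the residuals at earlier ages. The relative size of this second term is

$$\rho(t)=\frac{S(t)}{\sigma(t)}\int_{-\infty}^t\frac{\sigma(x)}{S(x)^2}\,dF(x).$$

THEOREM 7.1. *If the continuous IFR distribution $F$ is regular up to $t$ and $0<F(t)<1$, then*

$$n^{-2/3}\Delta(\hat F_n(t))\to\sigma(t)^2\big\{\mu_1^2\,\rho(t)[2-\rho(t)]-\tfrac15\mu_2\big\}.$$

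PROOF. Constants may now depend on $F$ and $t$. By regularity, the local sample size at $x$ is $O(n^{2/3})$ uniformly in $x\le t$. So each moment of $n^{-1/3}D(x)$ is uniformly bounded.

The event $\sup|F_n-F|>n^{-1/3}$ has probability at most $2\exp(-2n^{1/3})$. It may be ignored in the error estimates, since the variables concerned are $O(n)$. Off this event, $Y(t)\ge nq/2$ for large $n$.

Put $\varphi(x)=qS(x)^{-2}1_{\{x\le t\}}$ and $J=n^{-1}\sum\varphi(X_i)D(X_i)$. We first show that

$$n^{-1/3}J\to\mu_1\sigma(t)\rho(t)\ \text{ in mean square},\qquad\operatorname{Cov}(N(t),J)=o(n^{2/3}). \tag{7.1}$$

By (3.2) and (3.3), adding an observation not exceeding $t$ changes any $D(x)$, $x\le t$, by at most $1+n/Y(t)=O(1)$. Let one or two primes denote quantities computed from $n-1$ or $n-2$ observations. By symmetry among the observations, $EJ^4=O(n^{4/3})$ and

$$EJ=\int\varphi(x)\,ED'(x)\,dF(x)+O(1),$$

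$$EJ^2=\iint\varphi(x)\varphi(y)\,E[D''(x)D''(y)]\,dF(x)\,dF(y)+O(n^{1/3}),$$

$$\operatorname{Cov}(N(t),J)=\int\varphi(x)\operatorname{Cov}(N'(t),D'(x))\,dF(x)+O(n^{1/2}).$$

At two distinct ages, the local martingales in Lemma 5.2 converge jointly to independent Brownian motions. The scaled residuals are therefore asymptotically independent. Now (7.1) follows from (5.6), Lemma 5.3(a), (c) and dominated convergence.

Next, write $1-\hat F_n(t)=n^{-1}Y(t)e^{-\eta}$. Since $\log[n/Y(t)]=\int_{-\infty}^tdN(x)/Y(x-)+O(n^{-1})$, integration by parts gives

$$\eta=-\int_{-\infty}^t\frac{dD(x)}{Y(x-)}+O(n^{-1})=-\frac{D(t)}{Y(t)}+\sum_{X_i\le t}\frac{D(X_i)}{Y(X_i)Y(X_i-)}+O(n^{-1}).$$

Consequently

$$G=Y(t)(1-e^{-\eta})=-D(t)+J+O\big(1+n^{-1/3}J+n^{-1}[D(t)+J]^2\big).$$

The error is bounded in mean square, and contributes $O(n^{1/2})$ to (2.1). By (5.6) and (7.1),

$$n^{-2/3}\Delta\to\tfrac45\mu_2\sigma^2-(\mu_2-2\mu_1^2\rho+\mu_1^2\rho^2)\sigma^2.\quad||$$

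COROLLARY 7.2. *There is a number $p_0$, with $0.13<p_0<0.24$, such that for every Weibull distribution with shape parameter greater than one, the limit in Theorem 7.1 is negative for $0<F(t)<p_0$ and positive for $p_0<F(t)<1$.*

PROOF. Put $R=-\log S$. For a Weibull distribution $\sigma^3$ is proportional to $Re^{-R}$. So $F$ is regular, and

$$\rho=\int_0^R(1-s/R)^{1/3}e^{-2s/3}\,ds.$$

This increases strictly from $0$ to $3/2$, and does not involve the parameters.

The limit is positive exactly when $\rho_0<\rho<2-\rho_0$, where $\rho_0=1-[1-\mu_2/(5\mu_1^2)]^{1/2}$. By Theorem 4.2, $0.105<\rho_0<0.184$, so only the lower root is reached. Since $\frac34R-\frac3{14}R^2\le\rho\le\frac34R$, it is reached at a value of $R$ between $0.14$ and $0.27$.||

Thus for these distributions maximum likelihood is inferior to $F_n$ at early ages, in large samples. By Corollary 5.5, $F_n^*$ is superior to both there.

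**8. Decreasing failure rate.** Let $F$ be continuous with decreasing failure rate (DFR), and let the left endpoint of its support be known. By Section 6 of [16], $\hat N$ is now the least concave majorant of $N$ in the time on test scale, so that $D\le0$. Define $F_n^*$ by (3.1) as before. Put $h=-\log[r/r(t)]$ on the interior of the support, and use $|r'|$ in (2.3) and in the definition of regularity.

THEOREM 8.1. *With these conventions, Theorems 5.4, 6.1 and 7.1 hold with DFR in place of IFR. Corollary 7.2 holds, with the same $p_0$, for shape parameters less than one.*

PROOF. Blocks have the form $(u,v]$, and (3.2) becomes an infimum over pairs in the support. Formula (3.3) is unchanged. Time on test is $\int e^h\,dQ$, so the inequalities between $T$ and $Q$ in Lemma 5.1 are reversed, and the same argument bounds $|D|$ and $w$.

In Lemma 5.2, use

$$V_n^c(s)=-W_n(s)+\int_0^sL^{1/2}\big[\exp\{L^{-1/2}(h_n-c)\}-1\big]\,dQ_n.$$

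The integrand is again increasing, with limit $\kappa-c$, and we obtain $-D/L^{1/2}\to\zeta$.

In Lemma 5.3 the two versions of (5.3) exchange roles as upper and lower bounds. Both still satisfy (5.4), so the conclusions are unchanged, and Theorem 5.4 follows.

In Theorem 6.1, take the density proportional to $fe^{-\theta g_0}$. The numerator of the failure rate is then decreasing and the denominator increasing. In Section 7, $D$ and $J$ both change sign, which leaves the limit unaltered.||

**9. Decreasing densities.** Let $F$ have a decreasing density $f$ on $[0,\infty)$. The maximum likelihood estimator of $F$ is the least concave majorant $\tilde F_n$ of $F_n$ [6]. Define $L$ by (2.2) with $h=-\log[f/f(t)]$ on the interior of the support, and put

$$F_{n,\lambda}=(1-\lambda)F_n+\lambda\tilde F_n.$$

THEOREM 9.1. *Let $0<F(t)<1$.*

(i) *If $0<\lambda<\frac23$, then $\Delta(F_{n,\lambda}(t))\ge c_\lambda L-C_\lambda$, with positive constants depending only on $\lambda$. This fails for $\lambda\ge\frac23$.*

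(ii) *If $f$ is differentiable at $t$ and $f'(t)<0$, then*

$$E[F_{n,\lambda}(t)-p]^2=\frac{pq}n+\Big(\lambda^2-\frac45\lambda\Big)\mu_2\Big[\frac{2f(t)^2}{|f'(t)|}\Big]^{2/3}n^{-4/3}+o(n^{-4/3}).$$

PROOF. Follow Section 8 with $r$ replaced by $f$ and $T(u,v)=n(v-u)$. Then $Q(z)=z$, and the last term of $\Xi$ is omitted.

If $L/n\to0$, the process $W_n$ converges to Brownian motion. If $L/n$ has a positive limit, then $I$ is bounded, and $W_n$ converges to Brownian motion plus a random linear function. A linear function changes none of $\zeta,\alpha,\beta$, so the limits in Lemma 5.2 stand.

An added observation does not change $a$, so (3.3) reduces to $k(x)$. Only the first integral remains in (5.4), and $L^{-1}\operatorname{Cov}(N(t),D)\to E\omega$ in all cases. Since $G=-\lambda D$, we have $|\Delta|\le C_\lambda L$, and along the subsequences of Lemma 5.2,

$$\Delta/L\to2\lambda E\omega-\lambda^2E\zeta^2.$$

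The inequality in (i) follows from Theorem 4.1, as in Theorem 5.4. Its failure for $\lambda\ge\frac23$ follows from the case of equality, with $F$ uniform. Part (ii) follows from Theorem 4.2.||

At each point covered by (ii), the concave majorant ($\lambda=1$) is therefore worse than $F_n$ for large $n$. The asymptotically best weight is $\lambda=\frac25$, whatever the density.
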